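# Near-Optimal Acceleration of Every Order under Smooth Nondegenerate Reparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Substituting $\mathbf M=\mathbf U\mathbf U^\top$, or another nonlinear map, into a convex loss generally destroys convexity. We show that it does not destroy acceleration, provided that on the initial sublevel set the map is bounded and Lipschitz, with a Lipschitz and uniformly surjective Jacobian. For every $p\ge1$ we give a deterministic algorithm that reaches accuracy $\epsilon$ with $\widetilde O(\epsilon^{-2/(3p+1)})$ calls to a $p$-th order oracle, when the first and $p$-th derivatives of the objective are Lipschitz. The algorithm does not know the map and need not start near a solution. The exponent is optimal, already for convex functions. The earlier rates for reparameterized convex problems were $\epsilon^{-1}$ for $p=1$ and $\epsilon^{-1/2}$ for $p=2$; ours are $\epsilon^{-1/2}$ and $\epsilon^{-2/7}$. The proof uses only the existence of a Lipschitz vector field along which the objective decreases. This field need not be a gradient, and we show that requiring it to be one can cost a polynomial factor. As an application, for smooth convex losses with restricted strong convexity, we improve the local rate of accelerated factored gradient descent by the squared condition number of the optimal factor, up to logarithms.

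## 1 Introduction

This paper concerns problems of the form

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x):=\mathcal L(\Phi(\mathbf x)),\tag{1.1}$$

where $\mathcal L$ is convex, $\Phi$ is a smooth parameterization, and only $f$ and its derivatives can be evaluated. The leading example is the Burer–Monteiro factorization

$$\min_{\mathbf U\in\mathbb R^{d\times r}}\mathcal G(\mathbf U):=\mathcal L(\mathbf U\mathbf U^\top).\tag{1.2}$$

Zhou, Cao and Gu (2020) asked whether Nesterov's acceleration survives the substitution in (1.2). Their algorithm AFGD confines the iterates to the cone $\Omega(\mathbf U_0)=\{\mathbf U:\mathbf U^\top\mathbf U_0\succeq0\}$, on which $\mathcal G$ is convex very close to the solution. We ask whether acceleration survives reparameterization in general, in regions where $f$ is not convex at all. There are two obstacles.

- Acceleration proofs usually compare each iterate with a minimizer along a straight line, and reparameterization bends these lines. For $f(\mathbf x)=ax_1^2+(x_2-x_1^2)^2$ with $0<a<1/4$, the direction from $(1,1+\sqrt a)$ to the minimizer points uphill.
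- The property usually carried through $\Phi$ is gradient domination, such as the Polyak–Łojasiewicz inequality. That inequality alone does not permit acceleration (Yue et al., 2023).

We keep one more piece of structure: the pullback through $\Phi$ of the direction to the minimizer is a *Lipschitz* vector field. Our contributions are as follows.

1. For smooth functions with a bounded Lipschitz descent field, we attain the optimal convex oracle complexity of every order, up to logarithms and the dependence on the field's Lipschitz constant (Theorem 4.1). This covers (1.1) for nondegenerate $\Phi$ (Corollary 4.2).
2. We show that descent fields are strictly more powerful than Lyapunov functions, already in dimension three (Proposition 4.4).
3. We give two accelerated guarantees for (1.2), with no projection onto $\Omega(\mathbf U_0)$. One is local (Corollary 4.6). The other needs neither proximity nor strong convexity, but assumes nondegenerate factors and a sign condition on $\nabla\mathcal L$ (Corollary 4.7).

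### 1.1 Comparison with Existing Results

The closest work on (1.1) is that of Nesterov and Polyak (2006), who analyze cubic regularization on nonlinear transformations of convex functions, and Fatkhullin et al. (2023), who analyze gradient methods under the name hidden convexity. Both assume that $\Phi$ has a Lipschitz inverse, and both obtain unaccelerated rates. We also require a Lipschitz Jacobian, but allow $\Phi$ to be many-to-one.

**Table 1.** Oracle complexity, omitting logarithms and, in the last row, an additive $\zeta$. The constants are defined in Section 2.

| Setting | $p=1$ | $p=1$, growth $\nu$ | $p=2$ |
|---|---|---|---|
| Convex (Nesterov, 1983; Monteiro and Svaiter, 2013) | $(L_1R^2/\epsilon)^{1/2}$ | $(L_1/\nu)^{1/2}$ | $(L_2R^3/\epsilon)^{2/7}$ |
| Reparameterized (Fatkhullin et al., 2023; Nesterov and Polyak, 2006) | $L_1R^2/\epsilon$ | $L_1/\nu$ | $(L_2R^3/\epsilon)^{1/2}$ |
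| Reparameterized (this work) | $(\zeta L_1R^2/\epsilon)^{1/2}$ | $(\zeta L_1/\nu)^{1/2}$ | $\zeta^{3/7}(L_2R^3/\epsilon)^{2/7}$ |

For (1.2), let $\chi=\|\mathbf U^*\|_2/\sigma_r(\mathbf U^*)$, and let $\kappa=\widehat L/\mu$ be the condition number of Section 4.3. Up to $\log(1/\epsilon)$, the local complexity is $\chi^2\kappa$ for factored gradient descent (Bhojanapalli et al., 2016) and $\chi^3\sqrt\kappa$ for AFGD. The method of Li and Lin (2017) needs $\chi^2\sqrt{dr\kappa}$, as tabulated by Zhou et al. We obtain $\widetilde O(\chi\sqrt\kappa)$. Our corollary assumes convexity and smoothness on all symmetric matrices, whereas Zhou et al. use only the restricted versions.

### 1.2 Additional Related Work

First-order acceleration without convexity is known under quasar-convexity (Hinder et al., 2020). It is also known under versions of the aiming condition of Liu et al. (2023); see Gupta and Wojtowytsch (2024), Hermant (2026) and Tyurin et al. (2026). These conditions make the straight direction to a minimizer a descent direction, so they fail on the example above. For convex functions, the exponent $2/(3p+1)$ is attained by Monteiro and Svaiter (2013) and Gasnikov et al. (2019), and is optimal by Arjevani et al. (2019).

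Our algorithm borrows several ideas. Alternating descent steps with null steps that update a search direction goes back to Wolfe (1975); see also Zhang et al. (2020). Hinder et al. (2020) use bisection in place of convexity along a segment. Our norm penalty and its triangle inequality come from Ekeland (1974). The summation by parts in Appendix A.2 is a discrete virial identity, related to the shifting comparators of Cutkosky et al. (2023).

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\mathbf A^+$ for the pseudoinverse. Constants in $O(\cdot)$ depend only on $p$, and $\widetilde O(\cdot)$ also hides logarithms.

Let $f:\mathbb R^n\to\mathbb R$ be $p$ times continuously differentiable. An oracle call at $\mathbf y$ returns the degree-$p$ Taylor polynomial $\mathcal T_{\mathbf y}(\mathbf w)$ of $f(\mathbf y+\mathbf w)$. Fix a target value $\bar f$, usually $\min f$, which the algorithm need not know. Fix $\Delta>0$ such that the initial point lies in

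$$S=\{\mathbf x:f(\mathbf x)\le\bar f+\Delta\}.$$

This set need not be convex or connected.

**Definition 2.1 (Descent field).** For $\zeta\ge1$, a map $\mathbf V:S\to\mathbb R^n$ is a *$\zeta$-descent field* if, for all $\mathbf x,\mathbf y\in S$,

$$\langle\nabla f(\mathbf x),\mathbf V(\mathbf x)\rangle\ge f(\mathbf x)-\bar f,\qquad\|\mathbf V(\mathbf x)-\mathbf V(\mathbf y)\|\le\zeta\|\mathbf x-\mathbf y\|.$$

It has *radius $R$* if $\|\mathbf V\|\le R$ on $S$. It has *growth $\nu$* if $\nu\|\mathbf V\|^2\le f-\bar f$ on $S$, in which case we put $R=\sqrt{\Delta/\nu}$.

**Definition 2.2 (Smoothness).** We call $f$ *$(L_1,L_p)$-smooth* if $\nabla f$ is $L_1$-Lipschitz and $\nabla^pf$ is $L_p$-Lipschitz on the set of points within distance $R/\zeta$ of $S$. Both constants are taken positive.

For convex $f$, the map $\mathbf x\mapsto\mathbf x-\mathbf x^*$ is a $1$-descent field. Under the aiming condition, a multiple of $\mathbf x-\pi(\mathbf x)$ is a descent field whenever the projection $\pi$ onto the minimizers is Lipschitz on $S$.

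## 3 The Proposed Algorithm

To see why a descent field helps, consider the motion $\ddot{\mathbf x}=-\nabla f(\mathbf x)$, started at rest. It satisfies

$$\tfrac{d}{dt}\langle\mathbf V(\mathbf x),\dot{\mathbf x}\rangle\le\zeta\|\dot{\mathbf x}\|^2-(f(\mathbf x)-\bar f).$$

Let the initial gap be $\delta$. Until $f$ has dropped by a small multiple of $\delta/\zeta$, conservation of energy keeps the right side below $-\delta/2$. The inner product is at least $-R\|\dot{\mathbf x}\|$, so this can last only for time $O(R/\sqrt{\zeta\delta})$. The argument uses neither convexity nor a potential for $\mathbf V$.

A discrete version must keep the velocity $\mathbf v$ small while subtracting gradients from it. Each gradient must therefore be short, and it must have almost no component along $-\mathbf v$. The second requirement is much more precise than the error of a Taylor model at the relevant step length. Algorithm 2 meets both requirements with logarithmically many calls.

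Algorithm 1 runs in phases, each of which halves a bound $\delta$ on the gap. Let $R_\delta=R$ for a field of radius $R$, and $R_\delta=\sqrt{\delta/\nu}$ for a field of growth $\nu$. With $A_q=L_qR_\delta^{q+1}/(\zeta^q\delta)$ for $q\in\{1,p\}$, a phase uses

$$T=\big\lceil2\log_2\big(512(1+A_1+A_p)\big)\big\rceil,\qquad K=\big\lceil(3TA_p)^{2/(3p+1)}\big\rceil,$$

$$\Gamma=\frac{\delta\sqrt K}{24R_\delta},\qquad h=\frac{R_\delta}{18\zeta K^{3/2}},\qquad\eta=\frac h\Gamma,\qquad\tau=\Gamma h=\frac{\delta}{432\zeta K}.\tag{3.1}$$

**Algorithm 1: Accelerated Descent with Bisection (ADB)**

**Require:** initial point $\mathbf x$, accuracy $\epsilon$, and the constants $\Delta,\zeta,L_1,L_p$ and $R$ or $\nu$.

For $\delta=\Delta,\Delta/2,\dots$, as long as $\delta>\epsilon$, set the parameters by (3.1) and repeat the following *epoch* $\lceil216\zeta\rceil$ times.

1. Set $\mathbf x_0=\mathbf x$ and $\mathbf v_0=\mathbf 0$.
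2. For $k=0,\dots,2K-1$, set $\mathbf x_{k+1}=\mathrm{BISECT}(\mathbf x_k,\mathbf v_k)$ and
$$\mathbf v_{k+1}=\begin{cases}\mathbf v_k&\text{if }f(\mathbf x_{k+1})\le f(\mathbf x_k)-\tau\quad\text{(descent step)},\\ \mathbf v_k-\eta\nabla f(\mathbf x_{k+1})&\text{otherwise}\quad\text{(null step)}.\end{cases}$$
3. Set $\mathbf x=\mathbf x_{2K}$.

**Ensure:** $\mathbf x$.

**Algorithm 2: BISECT$(\mathbf x,\mathbf v)$**

Set $\mathbf z=\mathbf x$, and write $\ell_j=2^{-j}$ and $\Gamma_j=(1+j/T)\Gamma$. For $j=0,\dots,T-1$:

1. Set $\mathbf y=\mathbf z+\ell_j\mathbf v$ and choose
$$\mathbf w\in\operatorname*{argmin}_{\|\mathbf w\|\le2h}\ \mathcal T_{\mathbf y}(\mathbf w)+\Big(\Gamma_j+\frac\Gamma{2T}\Big)\|\mathbf w\|.\tag{3.2}$$
2. If $f(\mathbf y+\mathbf w)+\Gamma_j\|\mathbf w\|\le f(\mathbf z)-\ell_j\tau$, *accept* and set $\mathbf z=\mathbf y+\mathbf w$.
3. If $f(\mathbf z)\le f(\mathbf x)-\tau$, stop.

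**Ensure:** $\mathbf z$.

The penalty in (3.2) is deliberately a norm rather than a squared norm. The Taylor error then changes only the coefficient of the penalty, and it vanishes at $\mathbf w=\mathbf 0$. This keeps the information about the direction $\mathbf v$ exact throughout the bisection.

## 4 Main Theory

### 4.1 Oracle complexity of ADB

**Theorem 4.1.** Suppose that $f$ has a $\zeta$-descent field and is $(L_1,L_p)$-smooth. Let $0<\epsilon<\Delta$, let $\Lambda=\log(2\Delta/\epsilon)$, and let $\bar T$ be the largest value of the logarithmic quantity $T$ over all phases. In each case below, ADB never increases $f$, and it returns a point with $f(\mathbf x)\le\bar f+\epsilon$ after $N$ oracle calls.

(a) If the field has radius $R$, then
$$N=O\bigg(\bar T^{3/2}\bigg[\zeta\Lambda+\zeta^{\frac{p+1}{3p+1}}\Big(\frac{L_pR^{p+1}}\epsilon\Big)^{\frac2{3p+1}}\bigg]\bigg).$$

(b) If the field has growth $\nu$ and $p=1$, then $\bar T=O(\log(2+L_1/\nu))$ and
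$$N=O\Big(\bar T^{3/2}\big(\zeta+\sqrt{\zeta L_1/\nu}\big)\Lambda\Big).$$

(c) If the field has growth $\nu$ and $p\ge2$, then
$$N=O\bigg(\bar T^{3/2}\bigg[\zeta\Lambda+\zeta^{\frac{p+1}{3p+1}}\Big(\frac{L_pR^{p-1}}\nu\Big)^{\frac2{3p+1}}\bigg]\bigg).$$

The next corollary specializes the theorem to (1.1).

**Corollary 4.2.** Let $\mathcal L$ be convex and differentiable with minimizer $\mathbf M^*$, and set $\bar f=\mathcal L(\mathbf M^*)$. Suppose that on $S$:

- $\Phi$ is $\alpha$-Lipschitz and $\|\Phi-\mathbf M^*\|\le D$;
- the Jacobian $\mathbf J$ of $\Phi$ is $\beta$-Lipschitz in operator norm, and $\mathbf J\mathbf J^\top\succeq\sigma^2\mathbf I$ with $\sigma>0$.

Then $f=\mathcal L\circ\Phi$ has a descent field with

$$\zeta=1+\frac\alpha\sigma+\frac{2\beta D}{\sigma^2},\qquad R=\frac D\sigma.$$

If $\mathcal L$ is $\mu$-strongly convex, the field has growth $\mu\sigma^2/2$. Theorem 4.1 therefore applies whenever $f$ is $(L_1,L_p)$-smooth.

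The constant $\zeta$ involves neither $\epsilon$ nor the condition number of $\mathcal L$. No smallness condition is placed on $\beta D$, so $\Phi$ may be far from linear on $S$.

**Remark 4.3 (Optimality).** No deterministic method improves the exponent in (a). The known convex lower bound (Arjevani et al., 2019; Nesterov, 2021) is stated in terms of the initial distance, but its instance also has a small sublevel set. For even $n$, take

$$f(\mathbf x)=\sum_{i=1}^n\Big(\frac{|d_i|^{p+1}}{p+1}-d_i\Big),\qquad d_i=x_i-x_{i+1},\quad x_{n+1}=0.$$

On $\{f\le f(\mathbf 0)\}$, Jensen's inequality gives $\sum_i|d_i|\le2n$. Hence $\zeta=1$, $R=O(n^{3/2})$ and $L_p=O(1)$. Starting from zero, each call reveals at most one new coordinate, and the gap is at least $n/4$ while the last $n/2$ coordinates vanish. For $\epsilon=n/5$, the standard resisting rotation (Carmon et al., 2020, Section 3) thus forces $\Omega(n)=\Omega((L_pR^{p+1}/\epsilon)^{2/(3p+1)})$ calls.

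The aiming and quasar-convexity conditions use a descent direction $\nabla\varphi$, where $\varphi$ is a multiple of a squared distance. Such a $\varphi$ is semiconcave. The next result shows that no choice of semiconcave Lyapunov function can replace Definition 2.1.

**Proposition 4.4.** For every sufficiently small $a>0$, there are $f:\mathbb R^3\to\mathbb R$ and $\bar f$ with the following properties for $\Delta=4a$.

(i) The function $f$ has a descent field with $\zeta,R,L_1=O(1)$.

(ii) Suppose that $\varphi-\frac{\zeta'}2\|\cdot\|^2$ is concave, where $\zeta'\ge0$. If $\|\nabla\varphi\|\le R'$ and $\langle\nabla f,\nabla\varphi\rangle\ge f-\bar f$ almost everywhere on $S$, then $\zeta'+R'^2=\Omega(a^{-1/2})$.

### 4.2 Per-iteration complexity of ADB

The following lemma describes what one iteration achieves and what it costs.

**Lemma 4.5.** Let $f$ be $(L_1,L_p)$-smooth, let $\mathbf x\in S$, and let $\|\mathbf v\|\le B:=6h\sqrt K$. Given $f(\mathbf x)$, BISECT makes at most $2T$ calls. Its output satisfies $f(\mathbf z)\le f(\mathbf x)$ and $\|\mathbf z-\mathbf x\|\le9h\sqrt K$. Moreover, either $f(\mathbf z)\le f(\mathbf x)-\tau$, or

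$$\|\nabla f(\mathbf z)\|\le3\Gamma\qquad\text{and}\qquad\langle\nabla f(\mathbf z),\mathbf v\rangle\ge-2\tau.\tag{4.1}$$

For $p=1$, problem (3.2) is solved by $\mathbf w=\mathbf 0$ or by a normalized gradient step, so each call carries $O(n)$ further arithmetic. For $p=2$, it is a one-dimensional search over trust-region problems. For $p\ge3$, it is a global polynomial minimization, and we claim only the oracle bound.

### 4.3 Application to matrix factorization

Let $\mathcal L$ be convex and differentiable on symmetric matrices. Let $\mathbf M^*$ minimize it over the positive semidefinite cone, and take $f=\mathcal G$ and $\bar f=\mathcal L(\mathbf M^*)$.

**Corollary 4.6.** Suppose that $\nabla\mathcal L$ is $L$-Lipschitz and that $\mathcal L$ is $\mu$-restricted strongly convex on positive semidefinite matrices of rank at most $r$. Suppose that $\mathbf M^*=\mathbf U^*\mathbf U^{*\top}$, where $\mathbf U^*\in\mathbb R^{d\times r}$ has singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Put $\widehat L=L+\|\nabla\mathcal L(\mathbf M^*)\|_2/\sigma_1^2$. If the initial gap is at most $\Delta=\mu^2\sigma_r^4/(50L)$, then ADB with $p=1$ reaches accuracy $\epsilon$ after

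$$\widetilde O\bigg(\frac{\sigma_1}{\sigma_r}\sqrt{\frac{\widehat L}\mu}\,\log\frac{2\Delta}\epsilon\bigg)$$

evaluations of $\mathcal G$ and $\nabla\mathcal G$. The hidden logarithms do not depend on $\epsilon$.

**Corollary 4.7.** Suppose that every $\mathbf U\in S$ satisfies $\sigma_r(\mathbf U)\ge\sigma>0$ and $\|\mathbf U\mathbf U^\top-\mathbf M^*\|\le D$. Suppose also that $\nabla\mathcal L(\mathbf U\mathbf U^\top)$ is positive semidefinite on the orthogonal complement of the range of $\mathbf U$, for every $\mathbf U\in S$. Then $\mathcal G$ has a descent field with

$$\zeta=1+3\|\mathbf M^*\|_2/\sigma^2,\qquad R=D/\sigma.$$

Theorem 4.1(a) therefore applies whenever $\mathcal G$ is $(L_1,L_p)$-smooth.

The sign condition is vacuous when $r=d$. In that case, the corollary covers every initial point whose sublevel set is bounded and stays away from the singular matrices.

## 5 Conclusions and Future Work

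Up to logarithms, the optimal exponents of smooth convex optimization hold for every smooth function with a bounded Lipschitz descent field. They therefore survive smooth nondegenerate reparameterization.

We have not shown that the dependence on $\zeta$ is optimal, and we have no polynomial-time implementation for $p\ge3$. We also do not settle the question of Zhou et al. about random initialization when $r<d$. Problem (1.2) can then have spurious second-order points (Zhang, 2022), and no descent field exists on a set that contains a suboptimal stationary point.

## Appendix A: Proofs of the Main Theory

### A.1 Proof of Lemma 4.5

**Parameters.** By (3.1),

$$\frac{L_p(2h)^pT}\Gamma=\frac{24\,TA_p}{9^pK^{(3p+1)/2}}\le1.$$

Also $4h\le R/\zeta$. For every $\mathbf y$ within distance $2h$ of $S$, Taylor's theorem therefore gives

$$|f(\mathbf y+\mathbf u)-\mathcal T_{\mathbf y}(\mathbf u)|\le\frac{L_p\|\mathbf u\|^{p+1}}{(p+1)!}\le\frac\Gamma{2T}\|\mathbf u\|\qquad\text{for }\|\mathbf u\|\le2h.\tag{A.1}$$

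Next, $L_1h/\Gamma=4A_1/(3K^2)$ and $K\le2+\sqrt{3TA_p}$. Hence

$$84K(1+L_1h/\Gamma)\le84K+112A_1\le\sqrt T\cdot512(1+A_1+A_p)\le2^T.$$

The last step length $\ell:=\ell_{T-1}$ thus satisfies

$$42K\ell\le1,\qquad42K\ell L_1h\le\Gamma.\tag{A.2}$$

**Movement.** Each round makes two calls. An acceptance in round $j$ lowers $f$ by at least $\ell_j\tau+\Gamma\|\mathbf w\|$, so $\mathbf z$ stays in $S$.

An acceptance in round $0$ stops the procedure. The accepted step lengths therefore sum to at most $1$. Until the procedure stops, the accepted $\|\mathbf w\|$ sum to less than $\tau/\Gamma=h$, and the last one is at most $2h$. This gives $\|\mathbf z-\mathbf x\|\le B+3h\le9h\sqrt K$.

**Invariant.** From now on, assume that the output satisfies $f(\mathbf z)>f(\mathbf x)-\tau$. Then all rounds are executed and round $0$ rejects. Let $\mathbf z_j$ be the point after round $j$, and let $s_j<h$ be the sum of the norms accepted so far. We claim that

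$$f(\mathbf z_j+\ell_j\mathbf v+\mathbf u)+\Gamma_{j+1}\|\mathbf u\|>f(\mathbf z_j)-\ell_j\tau\qquad\text{for }\|\mathbf u\|\le2h-s_j.\tag{A.3}$$

Suppose first that round $j$ rejects, so that $\mathbf y=\mathbf z_j+\ell_j\mathbf v$. If $\mathbf y$ is farther than $2h$ from $S$, then $\mathbf y+\mathbf u\notin S$ and (A.3) is immediate. Otherwise, (A.1) and the minimality of $\mathbf w$ give

$$\begin{aligned}f(\mathbf y+\mathbf u)+\Gamma_{j+1}\|\mathbf u\|&\ge\mathcal T_{\mathbf y}(\mathbf u)+\big(\Gamma_j+\tfrac\Gamma{2T}\big)\|\mathbf u\|\\&\ge\mathcal T_{\mathbf y}(\mathbf w)+\big(\Gamma_j+\tfrac\Gamma{2T}\big)\|\mathbf w\|\\&\ge f(\mathbf y+\mathbf w)+\Gamma_j\|\mathbf w\|>f(\mathbf z_j)-\ell_j\tau.\end{aligned}$$

Suppose next that round $j\ge1$ accepts $\mathbf w$. Then

$$\mathbf z_j+\ell_j\mathbf v+\mathbf u=\mathbf z_{j-1}+\ell_{j-1}\mathbf v+(\mathbf w+\mathbf u),\qquad\|\mathbf w+\mathbf u\|\le2h-s_{j-1}.$$

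Applying (A.3) for $j-1$, the triangle inequality and the acceptance test, we get

$$\begin{aligned}f(\mathbf z_j+\ell_j\mathbf v+\mathbf u)&>f(\mathbf z_{j-1})-2\ell_j\tau-\Gamma_j\|\mathbf w\|-\Gamma_j\|\mathbf u\|\\&\ge f(\mathbf z_j)-\ell_j\tau-\Gamma_j\|\mathbf u\|.\end{aligned}$$

This proves (A.3) by induction. For the output, it yields

$$f(\mathbf z+\ell\mathbf v+\mathbf u)>f(\mathbf z)-\ell\tau-2\Gamma\|\mathbf u\|\qquad\text{for }\|\mathbf u\|\le h.\tag{A.4}$$

**Conclusion.** Let $\mathbf g=\nabla f(\mathbf z)$. We may assume $\mathbf g\ne\mathbf 0$. By (A.2) we have $7\ell B\le h$, so the points used below lie within distance $h$ of $\mathbf z$, where $\nabla f$ is $L_1$-Lipschitz.

Taking $\mathbf u=\mathbf 0$ in (A.4) and using (A.2) gives

$$\langle\mathbf g,\mathbf v\rangle>-\tau-\tfrac12L_1\ell B^2=-\tau-18K\ell L_1h^2\ge-2\tau.$$

Now take $\mathbf u=-6\ell B\,\mathbf g/\|\mathbf g\|-\ell\mathbf v$, whose norm is at most $7\ell B$. Then

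$$-6\ell B\|\mathbf g\|+18L_1\ell^2B^2>-\ell\tau-14\Gamma\ell B.$$

Since $\tau\le\Gamma B$, this gives $\|\mathbf g\|<3L_1\ell B+\frac52\Gamma\le3\Gamma$, again by (A.2). ∎

### A.2 Proof of Theorem 4.1

Consider an epoch that starts with gap at most $\delta$. We first show by induction that $\|\mathbf v_k\|^2\le13kh^2$. This bound is below $B^2$ for $k\le2K$, so Lemma 4.5 applies at step $k$. A descent step leaves the velocity unchanged. At a null step, (4.1) gives

$$\|\mathbf v_{k+1}\|^2\le\|\mathbf v_k\|^2+4\eta\tau+9\eta^2\Gamma^2=\|\mathbf v_k\|^2+13h^2.$$

This completes the induction. In particular, $f(\mathbf x_k)$ is nonincreasing and $\|\mathbf V(\mathbf x_k)\|\le R_\delta$.

Let $\mathcal N$ be the set of null steps, and put $Q_k=\langle\mathbf V(\mathbf x_k),\mathbf v_k\rangle$. Then

$$Q_{k+1}-Q_k=\langle\mathbf V(\mathbf x_{k+1})-\mathbf V(\mathbf x_k),\mathbf v_k\rangle-\eta\,\mathbf 1_{k\in\mathcal N}\langle\nabla f(\mathbf x_{k+1}),\mathbf V(\mathbf x_{k+1})\rangle.$$

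The first term is at most $\zeta\cdot9h\sqrt K\cdot B=54\zeta Kh^2$. We also have $Q_0=0$ and $Q_{2K}\ge-R_\delta B$. Summing over $k$, and using Definition 2.1 and monotonicity, we obtain

$$\eta|\mathcal N|\big(f(\mathbf x_{2K})-\bar f\big)\le6R_\delta h\sqrt K+108\zeta K^2h^2.$$

If $|\mathcal N|\ge K$, it follows that

$$f(\mathbf x_{2K})-\bar f\le\frac{6R_\delta\Gamma}{\sqrt K}+108\zeta K\tau=\frac\delta4+\frac\delta4=\frac\delta2.$$

Otherwise, the epoch has more than $K$ descent steps and lowers $f$ by at least $K\tau=\delta/(432\zeta)$. Hence $\lceil216\zeta\rceil$ epochs reduce the gap to at most $\delta/2$. By induction over the phases, the final gap is at most $\epsilon$.

Since $2/(3p+1)\le1/2$, one phase costs

$$O(\zeta KT)=O\big(\zeta T^{3/2}(1+A_p^{2/(3p+1)})\big)$$

calls, and there are $O(\Lambda)$ phases.

- In case (a), $A_p$ doubles from phase to phase and ends below $L_pR^{p+1}/(\zeta^p\epsilon)$.
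- In case (b), $A_1=L_1/(\zeta\nu)$ in every phase.
- In case (c), $A_p$ decreases geometrically from $L_pR^{p-1}/(\zeta^p\nu)$.

Summing over the phases gives the three bounds. ∎

### A.3 Proof of Corollary 4.2

If $\mathbf A$ and $\mathbf B$ have full row rank, then (Wedin, 1973)

$$\mathbf A^+-\mathbf B^+=\mathbf A^+(\mathbf B-\mathbf A)\mathbf B^++(\mathbf I-\mathbf A^+\mathbf A)(\mathbf A-\mathbf B)^\top(\mathbf B\mathbf B^\top)^{-1}.$$

If their singular values are at least $\sigma$, then in both the operator and the Frobenius norm,

$$\|\mathbf A^+-\mathbf B^+\|\le2\|\mathbf A-\mathbf B\|/\sigma^2.\tag{A.5}$$

Define $\mathbf V(\mathbf x)=\mathbf J(\mathbf x)^+(\Phi(\mathbf x)-\mathbf M^*)$. Since $\mathbf J\mathbf J^+=\mathbf I$, convexity gives

$$\langle\nabla f,\mathbf V\rangle=\langle\nabla\mathcal L(\Phi),\Phi-\mathbf M^*\rangle\ge f-\bar f.$$

By (A.5), $\mathbf V$ is Lipschitz with constant $\alpha/\sigma+2\beta D/\sigma^2$. The bound $\|\mathbf V\|\le\|\Phi-\mathbf M^*\|/\sigma$ gives the radius and, under strong convexity, the growth. ∎

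### A.4 Proof of Proposition 4.4

Let $b=a^{3/4}$, $\theta_1=x_2/b$, $\theta_2=(x_3-x_1x_2)/b$ and $q=\operatorname{sign}(x_2)(|x_2|-1)_+$. Define

$$f=ax_1^2+b^2(2-\cos\theta_1-\cos\theta_2)+q^2,\qquad\bar f=5b^2.$$

For small $a$, the set $S$ lies in $\{|x_1|\le3,\ |x_2|\le2\}$ and contains the box $\mathcal B=[1,2]\times[-1,1]^2$.

**Part (i).** The field $\mathbf V=x_1(1,0,x_2)+q\,(0,1,x_1)$ is orthogonal to $\nabla\theta_2$. Therefore

$$\langle\nabla f,\mathbf V\rangle=2ax_1^2+bq\sin\theta_1+2q^2\ge ax_1^2+q^2-b^2/4\ge f-\bar f.$$

Wherever $x_1$ and $x_2$ are bounded, $\mathbf V$ is bounded and both $\mathbf V$ and $\nabla f$ are Lipschitz, uniformly in $a$.

**Part (ii).** Let $X=\partial_2$ and $Y=\partial_3-x_2\partial_1-x_1\partial_2$. Almost everywhere on $\mathcal B$, the hypothesis gives

$$2ax_1\partial_1\varphi+b\sin\theta_1\,X\varphi+b\sin\theta_2\,Y\varphi\ge a-5b^2\ge a/2.\tag{A.6}$$

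Fix a smooth $\psi\ge0$ with integral one, supported in the interior of $\mathcal B$. Put $\psi_1=4Y(x_1\psi)$ and $\psi_2=-4X(x_1\psi)$. The fields $X$ and $Y$ are divergence free, and $XY-YX=-\partial_1$. Integration by parts gives

$$\int2x_1\psi\,\partial_1\varphi+\tfrac12\int(\psi_1X\varphi+\psi_2Y\varphi)=0.\tag{A.7}$$

Choose a smooth $\psi_0\ge|\psi_1|+|\psi_2|$, also supported in the interior of $\mathcal B$. Integrate (A.6) against

$$\Psi=\psi+\frac ab(\psi_0+\psi_1\sin\theta_1+\psi_2\sin\theta_2)\ge\psi.$$

The right side is at least $a/2$. After expanding the products of sines, the left side has three kinds of terms.

1. The correction $\Psi-\psi$ against $2ax_1\partial_1\varphi$ contributes $O(a^2R'/b)$.
2. The other non-oscillating terms equal $a$ times the left side of (A.7), so they vanish.
3. Each remaining term is a first derivative of $\varphi$ times a fixed test function, a coefficient $O(b)$, and a sine or cosine of $k_1\theta_1+k_2\theta_2$. Here $(k_1,k_2)$ is a nonzero integer pair.

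For the third kind, note that $\zeta'\mathbf I-\nabla^2\varphi$ is a positive semidefinite measure. Testing its trace against a cutoff shows that $\nabla^2\varphi$ has total variation $O(\zeta'+R')$ on the supports above. Integrate by parts once, in $x_3$ if $k_2\ne0$ and in $x_2$ otherwise. Each such term is then $O(b^2(\zeta'+R'))$.

Dividing by $a$, we obtain $1=O\big(a^{1/2}(\zeta'+R')+a^{1/4}R'\big)$. This forces $\zeta'+R'^2=\Omega(a^{-1/2})$. ∎

## Appendix B: Proofs for Matrix Factorization

Write $\mathbf M=\mathbf U\mathbf U^\top$ and $\gamma=\mathcal G(\mathbf U)-\bar f$. For every $\mathbf Z$,

$$\langle\nabla\mathcal G(\mathbf U),\mathbf Z\rangle=\langle\nabla\mathcal L(\mathbf M),\mathbf U\mathbf Z^\top+\mathbf Z\mathbf U^\top\rangle.\tag{B.1}$$

### B.1 Proof of Corollary 4.6

Let $\pi(\mathbf U)$ be a nearest point to $\mathbf U$ in the orbit $\{\mathbf U^*\mathbf Q:\mathbf Q^\top\mathbf Q=\mathbf I\}$. Put $\mathbf Z=\mathbf U-\pi(\mathbf U)$ and $\mathbf V=2\mathbf Z$.

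**Growth.** Lemma 5.4 of Tu et al. (2016) states that

$$\|\mathbf M-\mathbf M^*\|^2\ge2(\sqrt2-1)\sigma_r^2\|\mathbf Z\|^2.$$

Optimality gives $\nabla\mathcal L(\mathbf M^*)\succeq0$ and $\langle\nabla\mathcal L(\mathbf M^*),\mathbf M-\mathbf M^*\rangle\ge0$. Restricted strong convexity then yields $\gamma\ge\frac\mu2\|\mathbf M-\mathbf M^*\|^2\ge0.4\mu\sigma_r^2\|\mathbf Z\|^2$. Thus $\mathbf V$ has growth $\nu=\mu\sigma_r^2/10$, and $\|\mathbf Z\|<\sigma_r/4$ on $S$.

**Descent.** Convexity and smoothness give $\|\nabla\mathcal L(\mathbf M)-\nabla\mathcal L(\mathbf M^*)\|^2\le2L\gamma$. Also, $\mathbf U\mathbf Z^\top+\mathbf Z\mathbf U^\top=\mathbf M-\mathbf M^*+\mathbf Z\mathbf Z^\top$. By (B.1) and $\gamma\le\Delta$,

$$\langle\nabla\mathcal G,\mathbf Z\rangle\ge\gamma-\sqrt{2L\gamma}\,\|\mathbf Z\|^2\ge\gamma/2.$$

**Lipschitz constant.** We use the cone of Zhou et al. together with an argument of Federer (1959). A point $\mathbf A$ of the orbit is nearest to $\mathbf W$ exactly when $\mathbf W\in\Omega(\mathbf A)$.

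Take $\mathbf U\in S$ and $\mathbf A=\pi(\mathbf U)$. For $s\in[0,2]$, the matrix

$$\mathbf A^\top(\mathbf A+s\mathbf Z)=\mathbf A^\top\mathbf A(\mathbf I+s\mathbf A^+\mathbf Z)$$

is symmetric and invertible. By continuity it is positive definite, so $\mathbf A$ is also nearest to $\mathbf A+2\mathbf Z$. For $\mathbf U'\in S$ and $\mathbf A'=\pi(\mathbf U')$, this implies

$$\langle\mathbf U-\mathbf A,\mathbf A'-\mathbf A\rangle\le\|\mathbf A-\mathbf A'\|^2/4.$$

Adding the same inequality with the roles exchanged gives $\|\mathbf A-\mathbf A'\|\le2\|\mathbf U-\mathbf U'\|$. We may therefore take $\zeta=6$.

**Smoothness.** Every point within distance $R/\zeta$ of $S$ is within $\sigma_r$ of the orbit. At such points, $\|\mathbf U\|_2\le2\sigma_1$ and $\|\nabla\mathcal L(\mathbf M)\|_2\le\|\nabla\mathcal L(\mathbf M^*)\|_2+3L\sigma_1^2$. Since $\nabla\mathcal G=2\nabla\mathcal L(\mathbf M)\mathbf U$, we may take $L_1=22\widehat L\sigma_1^2$. Theorem 4.1(b) completes the proof. ∎

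### B.2 Proof of Corollary 4.7

Let $\mathbf P=\mathbf U\mathbf U^+$ and $\mathbf P_\perp=\mathbf I-\mathbf P$. Define

$$\mathbf V=\tfrac12(2\mathbf I-\mathbf P)(\mathbf M-\mathbf M^*)(\mathbf U^\top)^+=\tfrac12\mathbf U-\tfrac12(2\mathbf I-\mathbf P)\mathbf M^*(\mathbf U^\top)^+.$$

The first expression gives $\|\mathbf V\|\le D/\sigma$ and

$$\mathbf U\mathbf V^\top+\mathbf V\mathbf U^\top=\mathbf M-\mathbf M^*+\mathbf P_\perp\mathbf M^*\mathbf P_\perp.$$

By (B.1), convexity and the sign condition, $\langle\nabla\mathcal G,\mathbf V\rangle\ge\gamma$.

For two points of $S$, we have $\mathbf P-\mathbf P'=\mathbf P\mathbf P'_\perp-\mathbf P_\perp\mathbf P'$ and $\mathbf P'_\perp\mathbf P=\mathbf P'_\perp(\mathbf U-\mathbf U')\mathbf U^+$. Hence $\|\mathbf P-\mathbf P'\|\le2\|\mathbf U-\mathbf U'\|/\sigma$. Together with (A.5), the second expression for $\mathbf V$ gives the Lipschitz constant $\frac12+3\|\mathbf M^*\|_2/\sigma^2$. ∎

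## References

Arjevani, Y., Shamir, O. and Shiff, R. (2019). Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*.

Bhojanapalli, S., Kyrillidis, A. and Sanghavi, S. (2016). Dropping convexity for faster semi-definite optimization. *COLT*.

Carmon, Y., Duchi, J., Hinder, O. and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*.

Cutkosky, A., Mehta, H. and Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.

Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications*.

Fatkhullin, I., He, N. and Hu, Y. (2023). Stochastic optimization under hidden convexity. Preprint.

Federer, H. (1959). Curvature measures. *Transactions of the AMS*.

Gasnikov, A. et al. (2019). Near optimal methods for minimizing convex functions with Lipschitz $p$-th derivatives. *COLT*.

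Gupta, K. and Wojtowytsch, S. (2024). Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395.

Hermant, J. (2026). Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022.

Hinder, O., Sidford, A. and Sohoni, N. (2020). Near-optimal methods for minimizing star-convex functions and beyond. *COLT*.

Li, H. and Lin, Z. (2017). Provable accelerated gradient method for nonconvex low rank optimization. arXiv:1702.04959.

Liu, C., Drusvyatskiy, D., Belkin, M., Davis, D. and Ma, Y. (2023). Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. *NeurIPS*.

Monteiro, R. and Svaiter, B. (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*.

Nesterov, Y. (1983). A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Doklady AN SSSR*.

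Nesterov, Y. (2021). Implementable tensor methods in unconstrained convex optimization. *Mathematical Programming*.

Nesterov, Y. and Polyak, B. (2006). Cubic regularization of Newton method and its global performance. *Mathematical Programming*.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.

Tyurin, A., Pham, Q., Khrulkov, V. and Oseledets, I. (2026). LongTails: Automated research in optimization. arXiv:2611.13872.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT*.

Wolfe, P. (1975). A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*.

Yue, P., Fang, C. and Lin, Z. (2023). On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*.

Zhang, J., Lin, H., Jegelka, S., Sra, S. and Jadbabaie, A. (2020). Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*.

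Zhang, R. Y. (2022). Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

Zhou, D., Cao, Y. and Gu, Q. (2020). Accelerated factored gradient descent for low-rank matrix factorization. *AISTATS*.
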